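# Filtering with the Crowd: Optimal Deterministic Strategies Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CrowdScreen model, an item is shown to identical error-prone workers, and a strategy decides when to stop from the numbers of positive and negative answers. The cheapest probabilistic strategy that meets an error threshold within a budget of $m$ questions can be computed in polynomial time. For deterministic strategies, the known exact algorithms are exponential, and Groz, Levin, Meilijson and Milo left lower bounds open. We prove that the exact problem is NP-complete, with numbers in binary and the budget in unary. This holds for selectivity $1/2$ and equal error rates in $[0.14,0.15]$, both for arbitrary strategies and for ladder strategies. Under the Exponential Time Hypothesis, neither version can be solved in time $2^{o(m/\log^2 m)}$, which nearly matches the known $O(4^m)$ enumeration of ladders. Both versions remain NP-hard for one fixed error rate, a polynomial-time computable real number. We also give an instance, with extreme parameters, on which no optimal strategy is a ladder as defined by those authors.

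**Keywords and phrases** CrowdSourcing, filtering, sequential tests, NP-completeness.

## 1 Introduction

### Stopping without a Coin

Suppose that we ask workers whether a photograph shows a damaged parcel. Half of the photographs do, and each answer is wrong with probability $0.15$. If we stop when one answer leads by two votes, we pay for about $2.7$ answers per photograph and misclassify $3.0\%$ of the photographs. Waiting for a lead of three costs about $4.2$ answers and lowers the error to $0.55\%$.

What is the cheapest way to achieve an error of $2.5\%$? If we may toss coins, we simply mix the two rules. Otherwise we must choose, for each possible tally of votes, whether to stop there. This looks like a very simple design problem, since it involves two hypotheses and one biased coin. We show that solving it exactly is as hard as satisfiability.

### The CrowdScreen Framework

Parameswaran et al. [14] formalized filtering as the search for a strategy of least expected cost, subject to an error threshold and a budget of $m$ questions. In statistical terms, one seeks an optimal truncated sequential test between two Bernoulli hypotheses. They solved the probabilistic version by linear programming. For the deterministic version, they proposed heuristics and an enumeration of *ladder* strategies, and they conjectured that optimal strategies are ladders.

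Groz, Levin, Meilijson and Milo [9] adopted the conjecture, implemented the enumeration in $O(4^m)$ operations, and accelerated the heuristics. They left open whether the deterministic problem is intrinsically hard.

The obstacle to a lower bound is that an instance consists of a handful of numbers. There is no graph or list of weights in which to write a formula.

### Contributions

We prove that the exact deterministic problem is NP-complete, with or without the restriction to ladders. Under the Exponential Time Hypothesis (ETH), the enumeration of ladders is optimal up to a factor $O(\log^2 m)$ in the exponent (Theorem 1). Hardness persists for a single fixed real error rate, so that the formula is carried by the binary digits of the error and cost thresholds (Theorem 2).

The proof has three steps. Section 3 reduces the task of hitting a target number with a certain power series to the search for an optimal strategy. Section 4 puts satisfiability in a form where all clauses are translates of one pattern, called a mask. Section 5 writes the mask into the error rate. It uses two stretches of stopping boundary that have almost the same effect, and tunes the error rate so that their tiny difference spells out the mask. Choosing between the two stretches then sets a variable, and later parts of the boundary check the clauses.

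Section 6 refutes the ladder conjecture in the form stated in [9]. Four of the proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Definitions

An item has a hidden value $V\in\{0,1\}$ with $\Pr[V=1]=s$. Given $V$, the answers are independent, and each is wrong with probability $e_V<1/2$. After $x$ negative and $y$ positive answers we are at the point $(x,y)$. A given path to this point occurs together with $V=0$, respectively $V=1$, with probability
$$S_0=(1-s)(1-e_0)^xe_0^y,\qquad S_1=s\,e_1^x(1-e_1)^y .$$
The point is *accepting*, or above the decision line, if $S_1>S_0$. It is *rejecting* if $S_1<S_0$.

A *deterministic strategy* labels each point as continuing or terminating. On termination it returns the likelier value of $V$. It has *budget* $m$ if all points with $x+y=m$ are terminating. Its *cost* $C$ is the expected number of questions, and its *error* $E$ is the probability of a wrong decision.

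Following [9], a deterministic strategy is a *ladder strategy* if its reachable terminating points form two converging sequences. The upper one consists of accepting points and is the graph of a non-decreasing map from $x$ to $y$. The lower one consists of rejecting points and is the graph of a non-decreasing map from $y$ to $x$.

> **Filtering**
> **Input:** rationals $s,e_0,e_1,\tau,c$ in binary, and a budget $m$ in unary.
> **Question:** is there a deterministic strategy with budget $m$, $E\le\tau$ and $C\le c$?

**Ladder Filtering** asks the same question for ladder strategies. Both problems are in NP, since counting paths evaluates a strategy exactly in polynomial time. For the same reason, an algorithm that finds optimal strategies also decides them.

▶ **Theorem 1.** *Filtering and Ladder Filtering are NP-complete, even when $s=1/2$, $e_0=e_1\in[0.14,0.15]$, $\tau\in[0.02,0.03]$, and all numbers have $O(m)$ bits. Unless ETH fails, neither can be solved on these instances in time $2^{o(m/\log^2m)}$.*

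▶ **Theorem 2.** *There is a real number $e\in[0.14,0.15]$, computable within $2^{-b}$ in time polynomial in $b$, such that both problems are NP-hard when $s=1/2$ and $e_0=e_1=e$ are fixed and the input is $(\tau,c,m)$.*

### 2.2 The Symmetric Crowd

Except in Section 6, we take $s=1/2$ and $e_0=e_1=e$, and we write $\theta=e(1-e)$. The *margin* of $(x,y)$ is $|x-y|$. Define
$$\varepsilon_i=\frac{e^i}{e^i+(1-e)^i},\qquad \psi_i=\frac{i(1-2\varepsilon_i)}{1-2e}.$$
The sequence $\psi_i$ is increasing.

▶ **Lemma 3.** *If $D$ is the final margin of a strategy with finite budget, then $E=\mathbb E[\varepsilon_D]$ and $C=\mathbb E[\psi_D]$.*

**Proof.** Given a path with final margin $i$, the majority is wrong with probability $\varepsilon_i$. This gives the first identity. It also shows that correct answers outnumber wrong ones by $\mathbb E[D(1-2\varepsilon_D)]$ on average. By Wald's identity, this quantity equals $(1-2e)C$. ◀

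Let $\lambda=(\psi_3-\psi_2)/(\varepsilon_2-\varepsilon_3)$ and $\Phi_i=\psi_i+\lambda\varepsilon_i$, so that $\Phi_2=\Phi_3$. We work near $e^*=(2-\sqrt2)/4\approx0.1464$, where $\theta=1/8$. At $e^*$,
$$\psi_2=\tfrac83,\quad\psi_3=\tfrac{21}5,\quad\psi_4=\tfrac{96}{17},\quad \varepsilon_2\approx0.0286,\quad\varepsilon_2-\varepsilon_3=\tfrac{\sqrt2}{60},\quad\lambda=46\sqrt2 .$$
Hence $\Phi_0=23\sqrt2$, $\Phi_1=23\sqrt2-22$ and $\Phi_2=23\sqrt2-28<4.53$. For $i\ge4$ we have $\Phi_i\ge\psi_4>5.64$.

Let $J\subset[0.14,0.15]$ be a closed interval with rational endpoints and with $e^*$ in its interior. We always assume $e\in J$, so $0.12<\theta<0.13$. We will shrink $J$ finitely many times. By continuity, we may assume that $1\le\lambda\le70$, $\psi_3\le5$, $0.021\le\varepsilon_2\le0.029$, and $\Phi_i\ge\Phi_2+1$ for $i\notin\{2,3\}$. Every strategy with finite budget then satisfies
$$C+\lambda E\ \ge\ \Phi_2+\Pr[D\notin\{2,3\}].\tag{1}$$

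## 3 Band Strategies

A strategy that nearly attains $C+\lambda E=\Phi_2$ must almost always stop at margin 2 or 3. We now describe the strategies that always do.

### 3.1 Words and Their Values

A *word* is an infinite sequence $w=w_0w_1\cdots$ over $\{\mathtt N,\mathtt U,\mathtt L,\mathtt B\}$, standing for neither, upper, lower and both. The *band strategy* $\sigma_w$ has no budget. It continues at margins 0 and 1 and terminates at margin 3. It continues at $(j,j+2)$ iff $w_j\in\{\mathtt U,\mathtt B\}$, and at $(j+2,j)$ iff $w_j\in\{\mathtt L,\mathtt B\}$.

Let $a_j^+$ and $a_j^-$ count the paths that reach $(j,j+1)$ and $(j+1,j)$ under $\sigma_w$. Then $a_0^\pm=1$ and
$$a_{j+1}^+=a_j^++a_j^-+[w_j\in\{\mathtt U,\mathtt B\}]\,a_j^+,$$
with a symmetric equation for $a_{j+1}^-$. Put $P_j=(a_j^++a_j^-)/2$. The *growth* $r_j=P_{j+1}/P_j$ and the *imbalance* $z_j=(a_j^+-a_j^-)/(2P_j)$ evolve as follows, starting from $z_0=0$.

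| $w_j$ | $\mathtt N$ | $\mathtt U$ | $\mathtt L$ | $\mathtt B$ |
|---|---|---|---|---|
| $r_j$ | $2$ | $(5+z_j)/2$ | $(5-z_j)/2$ | $3$ |
| $z_{j+1}$ | $0$ | $\frac{1+z_j}{5+z_j}$ | $-\frac{1-z_j}{5-z_j}$ | $z_j/3$ |

Define $G_j(w)=\sum_{i\ge j}(P_i/P_j)\theta^{i-j}$, and call $G(w)=G_0(w)$ the *value* of $w$. Since $2\le r_j\le3$,
$$G_j=1+\theta r_jG_{j+1},\qquad g_-:=\frac1{1-2\theta}\ \le\ G_j\ \le\ \frac1{1-3\theta}=:g_+ .\tag{2}$$

A word is *normal* if $w_j\ne\mathtt L$ whenever $z_j=0$. If $z_j=0$, exchanging $\mathtt U$ and $\mathtt L$ from position $j$ onward preserves all growths. Doing so from left to right turns any word into a normal word with the same value.

For a real number $g$, let $\pi(g)=(g-g_-)/(g_+-g_-)$ and
$$\mathrm{Err}(g)=\varepsilon_2+\pi(g)(\varepsilon_3-\varepsilon_2),\qquad \mathrm{Cost}(g)=\psi_2+\pi(g)(\psi_3-\psi_2).$$
Then $\mathrm{Cost}(g)+\lambda\,\mathrm{Err}(g)=\Phi_2$. The slope of $\mathrm{Err}$ is $-1/(8\sqrt2)$ at $e^*$. We shrink $J$ so that its absolute value is at least $1/12$.

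▶ **Lemma 4.** *The strategy $\sigma_w$ asks more than $2j+1$ questions with probability $P_j\theta^j\le(3\theta)^j$. Its final margin satisfies $\mathbb E[\varepsilon_D]=\mathrm{Err}(G(w))$ and $\mathbb E[\psi_D]=\mathrm{Cost}(G(w))$.*

**Proof.** A run continues after $2j+1$ questions iff it is then at $(j,j+1)$ or $(j+1,j)$. There are $2P_j$ such paths, each of probability $\theta^j/2$.

There are $2(P_{j+1}-2P_j)$ paths to $(j,j+3)$ or $(j+3,j)$, each of probability $\theta^j(1-3\theta)/2$. Summing over $j$ gives
$$\Pr[D=3]=(1-3\theta)\left(\frac{G(w)-1}{\theta}-2G(w)\right)=\pi(G(w)).$$
With the remaining probability, $D=2$. ◀

### 3.2 From Words to Budgeted Strategies

The next proposition relates words to all deterministic strategies, whatever their shape. Its proof, in Appendix A, rests on inequality (1).

▶ **Proposition 5.** *There is a constant $h_0$ such that the following holds for all $e\in J$, all integers $h\ge h_0$ and all reals $\Gamma$. Let $m=14h+1$ and $\xi=2^{-7h}$.*

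1. *If some word has value $\Gamma$, then some ladder strategy with budget $m$ has $E\le\mathrm{Err}(\Gamma)+\xi$ and $C\le\mathrm{Cost}(\Gamma)+\xi$.*
2. *If some deterministic strategy with budget $m$ has $E\le\mathrm{Err}(\Gamma)+3\xi$ and $C\le\mathrm{Cost}(\Gamma)+3\xi$, then some word has $|G(w)-\Gamma|\le24\cdot2^{-h}$.*

## 4 Formulas Generated by a Mask

A *mask* is a power series $f(Z)=\sum_{i\ge1}f_iZ^i$ with $f_i\in\{-1,0,1\}$. We set $f_i=0$ for $i\le0$. Given Boolean variables $v_j$ indexed by a finite set $I\subset\mathbb N$, the *window* at $t\in\mathbb N$ is the set of literals
$$K_t=\{v_j: j\in I,\ f_{t-j}=1\}\ \cup\ \{\neg v_j: j\in I,\ f_{t-j}=-1\}.$$

An *$f$-formula of extent $H$* is a pair of sets $I,A\subseteq\{0,\dots,H-1\}$ such that $|K_t|\le3$ for $t\in A$, and $|K_t|\le2$ for all other $t\in\mathbb N$. It stands for the conjunction of the clauses $K_t$ with $t\in A$.

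We write an assignment as a sequence $\alpha$ with $\alpha_t\in\{0,1\}$ for $t\in I$, and $\alpha_t=\bot$ for $t\notin I$. Its *digits* are
$$d_t(\alpha)=\#\{\text{true literals in }K_t\}-[t\in A]\ \in\{-1,0,1,2\}.$$
The assignment satisfies the formula iff no digit is $-1$. The digit $d_t$ depends only on $\alpha_0,\dots,\alpha_{t-1}$. Changing $\alpha_j$ from 0 to 1 adds $f_{t-j}$ to $d_t$.

▶ **Proposition 6.**

1. *For each $n$ one can compute, in time polynomial in $n$, a mask $f^{(n)}$ of degree less than $H_n=O(n\log^2n)$ with the following property. Every 3-CNF with at most $n$ clauses can be transformed, in time polynomial in $n$, into an equisatisfiable $f^{(n)}$-formula of extent $H_n$.*
2. *There is a single mask $f^\infty$ for which the same holds for all $n$, with extent $n^{O(1)}$. Its first $b$ coefficients are computable in time polynomial in $b$.*

The proof, in Appendix A, routes the formula through a Beneš network.

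## 5 Encoding a Formula in the Parameters

### 5.1 Cells

Let $k\ge2$ be a constant, to be fixed after $J$. Put $Q=\mathtt{UNN}$. We use three blocks for digits,
$$T_0=\mathtt{NBN},\qquad T_1=\mathtt{ULN},\qquad T_2=\mathtt{BNN},$$
and three blocks for truth values,
$$W_0=\mathtt B\,\mathtt N^kQ\,\mathtt B^{k-1}Q,\qquad W_1=\mathtt U\,\mathtt B^k\,\mathtt N\,Q\,\mathtt N^{k+1},\qquad W_\bot=\mathtt B^kQ\,\mathtt N^kQ .$$
Every block ends with $\mathtt N$, hence with imbalance 0. Starting from imbalance 0:

- $Q$ has total growth 10;
- $T_d$ gives $(P_1,P_2,P_3)=(2+d/2,\,6,\,12)$;
- each $W_b$ has length $2k+6$ and total growth $100\cdot6^k$.

A *cell* is a finite word
$$\mathrm{cell}(d,b)=\mathtt N^k\,T_d\,Q\,W_b,\qquad d\in\{0,1,2\},\ b\in\{0,1,\bot\}.$$
All cells have length $\ell=3k+12$ and total growth $12000\cdot12^k$. Let $\beta=12000\cdot12^k\theta^\ell$, and let $F(d,b)=\sum_{j<\ell}P_j\theta^j$ be computed along $\mathrm{cell}(d,b)$. For every word $w$,
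$$G(\mathrm{cell}(d,b)\,w)=F(d,b)+\beta\,G(w).\tag{3}$$

The blocks $T_d$ differ in only one path count, so
$$F(d,b)=F(0,b)+\kappa d,\qquad\text{where }\kappa=(2\theta)^k\theta/2 .$$
We use this equation to define $F(-1,b)$, although there is no cell with digit $-1$. The difference $\gamma=F(d,1)-F(d,0)$ does not depend on $d$.

A digit $-1$ will require a value smaller than any word has. To see this, let $u$ begin with $\mathrm{cell}(0,b)$. By (2),
$$G(u)-g_-=(2\theta)^k(G_k(u)-g_-)\le(2\theta)^k\left(1+2\theta+6\theta^2+12\theta^3g_+-g_-\right).$$
At $\theta=1/8$, the last factor equals $\frac{23}{30}\cdot\frac\theta2$. After shrinking $J$ independently of $k$, we therefore have
$$G(u)\le g_-+\tfrac45\kappa\quad\text{whenever $u$ begins with a cell of digit 0.}\tag{4}$$

The cells are designed so that the value determines every letter except the choice between $W_0$ and $W_1$.

▶ **Lemma 7.** *For $J$ small enough there is $\eta>0$, with $J$ and $\eta$ independent of $k$, such that the following holds. Let $u$ be an infinite concatenation of cells, and let $w$ be a normal word that first differs from $u$ at position $j$. If $|G_j(w)-G_j(u)|<\eta$, then $j$ is the first position of a block $W_0$ or $W_1$ of $u$, and $w_j\in\{\mathtt U,\mathtt B\}$.*

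### 5.2 Tuning the Error Rate

The difference $\gamma$ changes sign near $e^*$. By moving $e$ slightly, we can therefore prescribe the expansion of $\gamma/\kappa$ in powers of $\beta$.

▶ **Lemma 8.** *For $J$ small enough and all sufficiently large $k$, every mask $f$ has a unique error rate $e_f\in J$ at which*
$$\gamma+\kappa f(\beta)=0 .$$
*Given the first $O(b)$ coefficients of $f$, one can compute $e_f$ within $2^{-b}$ in time polynomial in $b$.*

Both lemmas are proved in Appendix A. We now fix $J$. We then take $k$ large enough that Lemma 8 applies and that $\beta\le1/20$ and $2\kappa<\eta$ throughout $J$. This is possible because $12\theta^3<1$ and $2\theta<1$.

### 5.3 The Target Value

Consider an $f$-formula of extent $H$, and set $e=e_f$. Its *target* is
$$\Gamma=\sum_{t\ge0}\beta^tF(d_t(\alpha),\alpha_t).\tag{5}$$
The key point is that $\Gamma$ does not depend on the assignment $\alpha$. Indeed, changing $\alpha_j$ from 0 to 1 adds $\beta^j(\gamma+\kappa f(\beta))=0$ to the sum. We can thus compute $\Gamma$ from the all-false assignment.

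▶ **Proposition 9.** *If the formula is satisfiable, then some word has value $\Gamma$. Conversely, if some word has $|G(w)-\Gamma|\le\kappa\beta^H/2$, then the formula is satisfiable.*

**Proof.** A satisfying assignment has all its digits in $\{0,1,2\}$. By (3), the concatenation of the cells $\mathrm{cell}(d_t(\alpha),\alpha_t)$ has value $\Gamma$.

For the converse, assume that $w$ is normal. We show by induction on $t\le H$ that there is an assignment $\alpha$ whose digits $d_0,\dots,d_{t-1}$ are nonnegative, and such that
$$w=\mathrm{cell}(d_0,\alpha_0)\cdots\mathrm{cell}(d_{t-1},\alpha_{t-1})\,w'$$
for some word $w'$, which is then normal. The case $t=0$ is trivial, and the case $t=H$ gives a satisfying assignment.

Suppose that the claim holds for some $t<H$. The digit $d_t$ is already determined. For any choice of $\alpha_t,\alpha_{t+1},\dots$, let $u$ be the concatenation of the cells $\mathrm{cell}(\max(d_i,0),\alpha_i)$ for $i\ge t$. Comparing (3) with (5) gives
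$$\bigl|G(w')-G(u)+\kappa\,[d_t=-1]\bigr|\ \le\ \frac{\kappa\beta}{1-\beta}+\frac{\kappa\beta^{H-t}}2\ \le\ 2\kappa\beta .$$

If $d_t=-1$, then (4) yields $G(w')\le g_-+\frac45\kappa-\kappa+\frac1{10}\kappa<g_-$, contradicting (2). Hence $d_t\ge0$ and $|G(w')-G(u)|<\eta\beta$.

If $w'$ begins with the first cell of $u$, the induction step is complete. Otherwise let $j<\ell$ be their first difference. The sequence $P_i\theta^i$ of $u$ is decreasing, so $P_j\theta^j\ge\beta$ and
$$|G_j(w')-G_j(u)|=\frac{|G(w')-G(u)|}{P_j\theta^j}<\eta .$$
By Lemma 7, we have $t\in I$, position $j$ begins the block $W_{\alpha_t}$, and $w'_j$ is the first letter of $W_{1-\alpha_t}$.

Flip $\alpha_t$. The new word $u$ agrees with $w'$ through position $j$, and the estimates above apply to it as well. Lemma 7 then excludes any difference in the rest of the first cell. ◀

### 5.4 Proofs of the Main Theorems

**Proof of Theorems 1 and 2.** Start from a 3-CNF with $n$ clauses. Use Proposition 6 to obtain an $f$-formula of extent $H$, with $f=f^{(n)}$ for Theorem 1 and $f=f^\infty$ for Theorem 2. Let $e=e_f$, and let $\Gamma$ be the target.

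On $J$, both $\kappa$ and $\beta$ are bounded below by positive constants. We can therefore choose $h=\Theta(H)$ with $h\ge h_0$ and $24\cdot2^{-h}\le\kappa\beta^H/2$. Set $m=14h+1$ and $\xi=2^{-7h}$.

Compute rationals $\tau$ and $c$, with $O(m)$ bits, within $\xi/2$ of $\mathrm{Err}(\Gamma)+2\xi$ and $\mathrm{Cost}(\Gamma)+2\xi$ respectively. This takes polynomial time. Indeed, the terms of (5) and their derivatives in $e$ decay geometrically, so $O(m)$ terms and $O(m)$ bits of $e_f$ suffice.

Propositions 5 and 9 now give two implications.

- If the 3-CNF is satisfiable, then some ladder strategy with budget $m$ has $E\le\tau-\xi/2$ and $C\le c-\xi/2$.
- If some deterministic strategy with budget $m$ has $E\le\tau+\xi/2$ and $C\le c+\xi/2$, then the 3-CNF is satisfiable.

Since $f^\infty$ does not depend on the input, this proves Theorem 2.

For Theorem 1, replace $e_f$ by a rational $\hat e\in J$ with $O(m)$ bits and $|\hat e-e_f|\le\xi/(2m^2)$. The joint law of $V$ and $m$ answers changes by at most $m|\hat e-e_f|$ in total variation. The error and the cost of every strategy therefore change by at most $\xi/2$, and the reduction remains correct for both problems.

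To bound $\tau$, note that $\Gamma$ is within $2\kappa$ of the value of a concatenation of cells. That value is within $(2\theta)^k(g_+-g_-)$ of $g_-$. If the constants $k$ and $h_0$ are large enough, then $|\tau-\varepsilon_2|\le0.001$, so $\tau\in[0.02,0.03]$.

Finally, ETH implies that satisfiability of 3-CNFs with $n$ clauses cannot be decided in time $2^{o(n)}$ [10]. In Theorem 1 we have $m=O(n\log^2n)$, hence $m/\log^2m=O(n)$. The lower bound follows. ◀

## 6 Ladder Strategies Are Not Always Optimal

Our reduction treats ladders and arbitrary strategies together. The two optimization problems are nevertheless different. Call a strategy *feasible* if it meets the budget and the error threshold.

▶ **Proposition 10.** *There is an instance with $m=55$, $e_1=2/5$ and very small $e_0$ and $s$ on which some feasible deterministic strategy is strictly cheaper than every feasible ladder strategy.*

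**Proof.** Let $e_0=\delta^2$ and $s=\delta^{105}$ for a small rational $\delta>0$. On the finite grid, $S_1/S_0=\Theta(\delta^{105-2y})$. Points are thus accepting for $y\ge53$ and rejecting for $y\le52$.

Within the budget, a path can enter row 53 only in column 0, 1 or 2. Give such a path weight 25, 10 or 4 respectively, and let $\Omega$ be the total weight. A strategy that interrupts paths of total weight $\omega$ before row 53 has error
$$s\left(1-(3/5)^{53}(\Omega-\omega)/25\right)+O(\delta^{106}).$$
Let $\tau$ be the main term of this expression at $\omega=219.5$. For small $\delta$, a strategy is feasible iff $\omega\le219$.

The paths through $(1,0)$ weigh $10+53\cdot4=222$. The paths that enter column 2 in row $y$ weigh $4(y+1)$. This sums to 180 over $y\le8$ and to 220 over $y\le9$.

In a feasible ladder strategy, each row $y\le52$ has exactly one reachable terminating point $(x_y,y)$, and $x_y$ is non-decreasing. The weights above force $x_0\ge2$ and $x_9\ge3$. Every feasible ladder strategy therefore continues on the whole set
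$$X=\{(x,y):x\le1,\ y\le52\}\cup\{(2,y):9\le y\le52\}.$$
The strategy that continues exactly on $X\setminus\{(0,52)\}$ is strictly cheaper. It is feasible, since it has $\omega=180+(25+10+4)=219$. ◀

The better strategy rejects at a point on the upper side of its continuing region. The example thus refutes the conjecture as stated in [9]. It leaves open a weaker version that only asks for two monotone boundaries and ignores their position relative to the decision line.

## 7 Conclusion and Related Work

Optimal probabilistic filtering is polynomial, whereas exact deterministic filtering is NP-complete, already for a symmetric crowd. Our thresholds have up to $O(m)$ bits, and the gap in the reduction is exponentially small in $m$. The results therefore do not rule out good approximations, and they are consistent with the performance of the heuristics reported in [9, 14].

Sequential tests go back to Wald [16]. The linear combination of cost and error in Section 2.2 is the classical device behind their optimality theory [1, 17]. Pabbaraju, Valiant and Verma [13] give a geometric proof of optimality in the symmetric Bernoulli case, and Fauss and Zoubir [7] design tests by linear programming. Our hard instances lie between two consecutive optimal tests, where a probabilistic strategy would interpolate.

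Deterministic policies are known to be NP-hard to optimize in constrained Markov decision processes; see Feinberg [8]. Such reductions write the instance into the transitions or the rewards, which is not possible on our grid. McMahan [12] gives approximation schemes for deterministic policies that may remember more than the current state. We know of no earlier hardness result for the CrowdScreen model.

Several ingredients of our proof have precedents. Cox and Obłój [5] showed, by counting paths, that nonrandomized stopping of a simple random walk produces fractal sets of distributions. Their stopping times may depend on the entire path. Lemma 7 is in the spirit of unique expansions in non-integer bases [6]. Baker [2] and Bárány and Käenmäki [3] tune parameters to make pieces of a self-similar set nearly coincide, as we do in Lemma 8. Routing networks are a standard tool for structured reductions of nearly linear size [15].

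Three questions remain open. Is there a fully polynomial approximation scheme for deterministic strategies on the grid? Does hardness hold for a fixed rational error rate? Can an optimal deterministic strategy of arbitrary shape be found in time $2^{O(m)}$?

## Appendix A

### Words and budgeted strategies

**Proof of Proposition 5.** *Part 1.* Let $G(w)=\Gamma$ and $M=7h$. Modify $\sigma_w$ so that it also terminates when a coordinate reaches $M+1$. It then asks at most $2M+1=m$ questions. Its upper terminating points are
$$\bigl(x,\ \min(x+2+[w_x\in\{\mathtt U,\mathtt B\}],\ M+1)\bigr),\qquad0\le x\le M,$$
and the lower ones are described symmetrically. This is a ladder strategy.

A run of $\sigma_w$ that stops within $2M-3$ questions has both coordinates at most $M$, so it is unaffected. By Lemma 4, the other runs have total probability at most $0.39^{M-2}$. All final margins are at most 3. By Lemmas 3 and 4, the error and the cost are therefore within $5\cdot0.39^{M-2}$ of $\mathrm{Err}(\Gamma)$ and $\mathrm{Cost}(\Gamma)$. For large $h$, this is at most $2^{-M}=\xi$.

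*Part 2.* Let $\sigma$ be such a strategy. Combining (1) with $\mathrm{Cost}(\Gamma)+\lambda\,\mathrm{Err}(\Gamma)=\Phi_2$ and $1\le\lambda\le70$ gives
$$\Pr[D\notin\{2,3\}]\le213\,\xi,\qquad|E-\mathrm{Err}(\Gamma)|\le3\xi .$$

We claim that no reachable point with $x+y\le2h+1$ is terminating with margin at most 1, or continuing with margin 3. Suppose that there is such a point, and take a path to it. In the second case, extend the path with answers that agree with the majority until $\sigma$ stops.

In both cases we obtain a complete run with $D\notin\{2,3\}$ whose smaller coordinate is at most $h$. Its probability is at least
$$\tfrac12\,\theta^h(1-e)^m\ \ge\ \tfrac12\cdot0.12^h\cdot0.85^{14h+1}\ \ge\ 0.4\cdot0.012^h .$$
Since $0.012>2^{-7}$, this exceeds $213\,\xi$ for large $h$. The claim follows.

Let $w$ record the choices of $\sigma$ at the points of margin 2 with $x+y\le2h$, and complete it with letters $\mathtt N$. By the claim, $\sigma$ and $\sigma_w$ agree on every run on which $\sigma_w$ stops within $2h+1$ questions. Lemma 4 gives $|E-\mathrm{Err}(G(w))|\le(3\theta)^h\le2^{-h}$. Therefore
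$$|G(w)-\Gamma|\le12\,(2^{-h}+3\xi)\le24\cdot2^{-h}.\qquad◀$$

### Construction of the masks

**Proof of Proposition 6.** Let $q$ be least with $2^q\ge4n$. The Beneš network has nodes $(i,a)$, with level $0\le i\le2q$ and row $0\le a<2^q$. Each edge goes from one level to the next, and either preserves the row or flips one of its bits. Every bijection from inputs to outputs is realized by node-disjoint paths, which can be found in polynomial time [4, 11].

*Layout.* By repeating literals, assume that each clause has exactly three literal occurrences. Give node $(i,a)$ the variable with index $2(i2^q+a)$. We impose the following constraints, writing each equality or inequality as two clauses of size two.

- Place the literal occurrences on the inputs so that the occurrences of each original variable are consecutive. Require neighboring occurrences of one variable to be equal if their signs agree, and unequal otherwise.
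- Number the clauses from 0. Route the occurrences of clause $p$ to the output rows $4p$, $4p+1$ and $4p+2$, and require equality along each edge of these paths.
- These three outputs have indices $j$, $j+2$ and $j+4$, where $8$ divides $j$. Add a variable $v_{j+1}$, require it to equal $v_{j+4}$, and add the clause $v_j\vee v_{j+1}\vee v_{j+2}$.

The resulting formula is equisatisfiable with the original one. Its index set $I$ lies in $[0,R)$, where $R=(2q+1)2^{q+1}=O(n\log n)$. In each clause of size two, the indices differ by an element of
$$\Lambda=\{2,\,3,\,2^{q+1}\}\cup\{2^{q+1}\pm2^b:1\le b\le q\}.$$
All odd indices in $I$ are congruent to 1 modulo 8. Hence any three consecutive indices in $I$ form one of the clauses of size three.

*Part 1.* List the polynomials $1+Z+Z^2$ and $\pm1\pm Z^\delta$, for $\delta\in\Lambda$ and all four sign choices, as $\chi_1,\dots,\chi_N$. Then $N=O(\log n)$. Set
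$$f^{(n)}=\sum_{i=1}^NZ^{2Ri}\chi_i(Z),\qquad H_n=2R(N+1).$$
Each $\chi_i$ has degree less than $R$, so the windows with $2Ri\le t<2R(i+1)$ involve only $\chi_i$. The windows outside $[2R,H_n)$ are empty.

Every clause of the layout occurs as a window, and every window with three literals is a clause of the layout. We take $A$ to be the set of all $t$ for which $K_t$ is a clause of the layout.

*Part 2.* Let $n_i=2^{2^i}$, $p_0=1$ and $p_{i+1}=p_iH_{n_i}$. Set
$$f^\infty(Z)=\sum_{i\ge0}f^{(n_i)}(Z^{p_i}).$$
The $i$-th term is supported on multiples of $p_i$ in $[p_i,p_{i+1})$, so $f^\infty$ is a mask. Its first $b$ coefficients involve only terms with $n_i\le b$, so they are computable in polynomial time.

Given a 3-CNF with $n$ clauses, take the least $i$ with $n_i\ge n$. Build $(I,A)$ as in Part 1 for $n_i$, and multiply both sets by $p_i$. The indices are now multiples of $p_i$ below $Rp_i$. The terms of $f^\infty$ contribute as follows.

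- The earlier terms together have degree less than $p_i$. They contribute at most one literal to each window, and only when $t<Rp_i$.
- The $i$-th term reproduces the windows of Part 1, at multiples of $p_i$ in $[2Rp_i,p_{i+1})$.
- The later terms are supported on positive multiples of $p_{i+1}>Rp_i$. They contribute at most one literal to each window, and only when $t\ge p_{i+1}$.

We obtain an equisatisfiable $f^\infty$-formula of extent $p_{i+1}$. Since $\prod_{j\le i}n_j\le n_i^2$ and $n_i\le\max(2,n^2)$, this extent is $n^{O(1)}$. ◀

### The letters of a cell are forced

**Proof of Lemma 7.** First take $\theta=1/8$, and put $\rho_j=\frac34G_j$. By (2),
$$1\le\rho_j\le\tfrac65,\qquad\rho_j=\tfrac34+\tfrac18r_j\rho_{j+1}.$$
Call $r_j\rho_{j+1}$ the *score* at $j$. It lies in $[r_j,\frac65r_j]$, and $G_j$ equals $1$ plus one sixth of the score.

The recurrence gives the following bounds on $\rho$ for a suffix, according to how the suffix begins:

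- with a letter of growth at most $5/2$: $\rho\le9/8$;
- with a letter of growth at least $5/2$: $\rho\ge17/16$;
- with $\mathtt{NU}$: $65/64\le\rho\le33/32$;
- with $\mathtt{NNU}$: $\rho\ge257/256$.

The words $u$ and $w$ have the same imbalance $z$ at position $j$. The table compares the score of $u$ with the scores that are possible when $w_j\ne u_j$. Row 3 uses the normality of $w$.

| Row | $u_j$ | Imbalance | Next letters of $u$ | Score of $u$ | Score of $w$ |
|---|---|---|---|---|---|
| 1 | $\mathtt N$ | $z=0$ | any | $\le2.4$ | $\ge2.5$ |
| 2 | $\mathtt N$ | $\lvert z\rvert\le1/5$ | $\mathtt N$ or $\mathtt U$ | $\le2.25$ | $\ge2.4$ |
| 3 | $\mathtt U$ | $z=0$ | $\mathtt N$ or $\mathtt L$ | in $[2.5,\,2.8125]$ | $\le2.4$ or $\ge3$ |
| 4 | $\mathtt L$ | $z=1/5$ | $\mathtt{NU}$ | in $[2.4375,\,2.475]$ | $\le2.4$ or $\ge2.6$ |
| 5 | $\mathtt B$ | $0\le z\le1/5$ | $\mathtt B$ or $\mathtt U$ | $\ge3.1875$ | $\le3.12$ |
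| 6 | $\mathtt B$ | $0\le z\le1/15$ | $\mathtt{NU}$ | $\ge3.046$ | $\le3.04$ |
| 7 | $\mathtt B$ | $z=0$ | $\mathtt{NNU}$ | $\ge3.011$ | $\le3$ |

These rows cover every position of a cell except the first position of $W_0$ or $W_1$, as we now check. Every $\mathtt N$ at imbalance 0 falls under row 1. For the other letters:

- In $Q$, the first two letters fall under rows 3 and 2.
- Each $T_d$ is followed by $Q$. The $\mathtt B$ of $T_0$ falls under row 6, and the $\mathtt B$ of $T_2$ under row 7.
- The letters of $T_1$ have imbalances $0$, $1/5$ and $-1/6$. They fall under rows 3, 4 and 2.
- The runs $\mathtt B^{k-1}$ in $W_0$ and $\mathtt B^k$ in $W_\bot$ fall under row 5.
- In $W_1$, every $\mathtt B$ but the last falls under row 5. The last has imbalance $3^{1-k}/5\le1/15$ and falls under row 6. The following $\mathtt N$ falls under row 2.

At the first position of $W_0$ or $W_1$, we have $z=0$ and the score of $u$ is at least $2.5$. The letter $\mathtt N$ gives a score of at most $2.4$, and $\mathtt L$ is excluded by normality.

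In each case that the lemma excludes, the two scores are thus separated by a positive gap. Each bound comes from at most four applications of (2), with bounds on the growths that depend on neither $\theta$ nor $k$. For general $\theta$, the same computations give finitely many bounds on $G_j$ that are continuous in $\theta$. On a small enough $J$, all the gaps therefore remain at least some $\eta>0$. ◀

### Existence of the error rate

**Proof of Lemma 8.** Let $\Delta$ be the sum $\sum_{j<2k+6}P_j\theta^j$ along $W_1$, minus the same sum along $W_0$. The prefix $\mathtt N^kT_dQ$ of a cell has length $k+6$ and total growth $120\cdot2^k$. Hence $\gamma=120\,\theta^6(2\theta)^k\Delta=240\,\theta^5\kappa\Delta$, and we seek a zero of
$$\Psi=\Delta+\frac{f(\beta)}{240\,\theta^5}.$$

For $1\le j\le k+1$, the block $W_1$ has $P_j=\frac52\,3^{j-1}$ and the block $W_0$ has $P_j=3\cdot2^{j-1}$. So $\Delta$ agrees through degree $k+1$ with
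$$\Delta_\infty=\theta\left(\tfrac52g_+-3g_-\right)=\frac{\theta(8\theta-1)}{2(1-2\theta)(1-3\theta)} .$$
In both series, the coefficient of $\theta^j$ has absolute value at most $3^j$, and $3\theta<0.39$. As $k\to\infty$, it follows that $\Delta$ and its derivative converge uniformly on $J$ to $\Delta_\infty$ and its derivative.

Likewise, $\beta=12000\,\theta^{12}(12\theta^3)^k$ tends to 0 uniformly, together with its derivative. For $\beta<1$, every mask satisfies $|f(\beta)|\le\beta/(1-\beta)$ and $|f'(\beta)|\le(1-\beta)^{-2}$. Thus $\Psi\to\Delta_\infty$ in $C^1(J)$, uniformly over all masks.

As a function of $e$, $\Delta_\infty$ vanishes at $e^*$ with positive derivative. Shrink $J$ so that this derivative is positive throughout. For large $k$, the function $\Psi$ then changes sign on $J$, and its derivative lies between two positive constants that do not depend on $f$. It therefore has a unique zero $e_f$.

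To compute $e_f$, use bisection, evaluating $\Psi$ to $b+O(1)$ bits from $O(b)$ coefficients of $f$. If an evaluation does not determine the sign of $\Psi$, the lower bound on the derivative shows that the current point is already within $2^{-b}$ of $e_f$. Otherwise $b$ bisection steps suffice. ◀
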